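# Limits of Compact Formulations for the Houtman–Maks Index: Polynomial Gaps with Five Goods and a Square-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** He and Hu (2026) formulate the Houtman–Maks index of $n$ observations with $n$ binary variables and $O(n^2)$ inequalities, and strengthen the relaxation by pairwise convexification. We bound how far any formulation can improve on theirs in the worst case. A formulation may be linear or semidefinite and may depend arbitrarily on the dataset. Its gap is the largest factor by which it overestimates the index of a subsample. With only five goods and polynomially bounded integer data, a formulation with $k$ integer variables, size $r$, and gap $g$ can require $k+\log(r+1)=\Omega(n/(g^{12}\log^{14}2g))$. Exact formulations of subexponential size therefore need linearly many integer variables, and polynomial-size relaxations have worst-case gap at least $n^{1/12-o(1)}$. With a number of goods depending only on $\varepsilon>0$, the bound improves to $\Omega_\varepsilon(n/g^{2+\varepsilon})$, and the exponent $2$ is optimal. The proofs use no complexity assumption. They combine a rank bound of Pelleriti and Pokutta (2026) with an exact encoding of monotone grid tilings as five-good consumption data.

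## 1. Introduction

A finite record of prices and purchases is consistent with utility maximization exactly when it satisfies the Generalized Axiom of Revealed Preference (GARP) (Afriat 1967, Varian 1982). When it does not, the Houtman–Maks (HM) index reports the largest fraction of observations that can be kept (Houtman and Maks 1985). Exact computation relies on mixed-integer programming. Demuynck and Rehbeck (2023) use quadratically many binary variables. He and Hu (2026) reduce this number to $n$ and convexify each pair of constraints, which makes the relaxation nearly exact on their perturbed Cobb–Douglas instances.

Known hardness results leave much room for further progress. The $n^{1-\varepsilon}$ inapproximability of Smeulders et al. (2014) lets the number of goods grow with $n$, whereas applications usually involve few goods. For data without ties, Boodaghians and Vetta (2015) prove NP-hardness with three goods. They also reduce the two-good case to stable sets in perfect graphs, which have an exact semidefinite formulation of linear size (Grötschel et al. 1986). This raises the following question:

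$$\textit{With a fixed number of goods, how small and how tight can a formulation be at once?}\tag{1}$$

The closest lower bounds concern stable sets. They transfer to the HM index through a construction of Deb and Pai (2014) that uses $n$ goods. Bazzi et al. (2019) rule out polynomial-size relaxations with constant gap. Building on Kothari and Lin (2026), Pelleriti and Pokutta (2026) show that every constant gap requires size $2^{\Omega(n)}$. Building on Cevallos et al. (2018), Schade et al. (2023) show that exact polynomial-size linear formulations need $\Omega(n/\log^2n)$ integer variables. The polynomial gaps of Braverman and Moitra (2013) concern constraints that do not depend on the instance, so they do not cover formulations such as that of He and Hu.

We answer Question (1) with a tradeoff between the number of integer variables, the size, and the worst gap over subsamples. Five goods already force a polynomial gap on every polynomial-size relaxation, whichever cuts and auxiliary variables it uses (Theorem 2). To our knowledge, no such bound was known for any fixed number of goods. As the fixed number of goods increases, the exponent of this gap approaches $1/2$, and a linear-size relaxation attains $1/2$ (Theorem 3).

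Section 2 defines the model and recalls the rank bound. Section 3 treats five goods, and Section 4 proves the square-root law.

## 2. Preliminaries

A dataset $D=\{(p^i,q^i)\}_{i\in[n]}$ on $m$ goods consists of price vectors $p^i\in\mathbb R^m_{>0}$ and bundles $q^i\in\mathbb R^m_{\ge0}$. Observations may repeat. Its revealed preference matrix has entries $a_{ij}:=\langle p^i,q^j-q^i\rangle$. By Afriat's theorem, $R\subseteq[n]$ is rationalizable if and only if it satisfies GARP, that is, no cycle in $R$ has all its entries $a_{ij}$ nonpositive and at least one negative.

For $U\subseteq[n]$, let $h(U)$ be the largest size of a rationalizable subset of $U$. The HM index of a nonempty subsample $U$ is $h(U)/|U|$. All logarithms are to base $2$.

**Definition 1 (Formulation).** Let $Q$ be a set defined by linear equations and one linear matrix inequality of order $r$. This includes polyhedra with $r$ inequalities. Let $x$ and $z$ be affine maps into $\mathbb R^n$ and $\mathbb R^k$, and put $Q_I:=\{\xi\in Q\mid z(\xi)\in\mathbb Z^k\}$. These data form a *formulation* for $D$ with *size* $r$, $k$ *integer variables*, and *gap* at most $g$ if

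1. the indicator vector of every rationalizable set belongs to $x(Q_I)$, and
2. $\sum_{i\in U}x_i(\xi)\le g\,h(U)$ for all $\xi\in Q_I$ and all $U\subseteq[n]$.

A *relaxation* is a formulation with $k=0$. We write $\kappa(D,g)$ for the minimum of $k+\log(r+1)$ over formulations with gap at most $g$.

The formulation of He and Hu has $k=n$, $r=O(n^2)$, and $g=1$. Dropping integrality and adding any valid cuts gives a relaxation. Condition 2 must range over several objectives, because otherwise the single cut $\sum_ix_i\le h([n])$ would close the gap.

Every nonempty dataset has $\kappa(D,g)\ge1$. Indeed, if $k=r=0$, each $x_i$ is bounded above on an affine space and hence constant, contrary to Condition 1.

The *psd rank* of a matrix $M$ is the least order of positive semidefinite matrices $Y_\tau,Z_\sigma$ with $M_{\tau\sigma}=\operatorname{tr}(Y_\tau Z_\sigma)$. It is subadditive over blocks of columns. We use the factorization theorem in the following form (Yannakakis 1991, Gouveia et al. 2013; see Pelleriti and Pokutta 2026, Theorem 2.4). If finitely many affine functions are nonnegative on a set $Q$ of size $r$, then the matrix of their values at finitely many points of $Q$ has psd rank at most $r+1$.

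A random sign string is *$d$-wise uniform* if any $d$ or fewer of its coordinates are independent and uniform.

**Theorem 1 (Pelleriti and Pokutta 2026, Main Theorem 1).** *There are absolute constants $c_1,c_2>0$ with the following property. Let $\tau$ and $\sigma$ be uniform on finite sets, and let $\varphi(\tau)$ and $\psi(\sigma)$ be $2d$-wise uniform sign strings of equal length, where $d\ge1$. Let $M_{\tau\sigma}=F_\sigma(\varphi(\tau))\in[0,1]$, where each $F_\sigma$ is a polynomial of degree at most $d$. For $0<\rho<1$, obtain $\tilde\psi(\sigma)$ from $\psi(\sigma)$ by flipping each coordinate independently with probability $(1-\rho^2)/2$. If $\mathbb E\,F_\sigma(\tilde\psi(\sigma))\le-\delta<0$, then*
$$\delta\exp\bigl(c_1d(1-\rho)^{3/2}\bigr)\le c_2(\operatorname{rank}_{\rm psd}M)^2.$$

## 3. A Polynomial Gap with Five Goods

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. For every $n\ge2$ and $g\ge1$, some dataset $D$ with at most $n$ observations on five goods satisfies*
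$$\kappa(D,g)\ge\frac{c\,n}{g^{12}\log^{14}(2g)}.$$
*Its prices and quantities are positive integers at most $n^C$.*

Taking $g=1$ and $g=n^{1/12-\varepsilon}$ gives the two ends of the tradeoff.

**Corollary 1.** *Fix $0<\varepsilon<1/12$. For all large $n$, each of the following statements holds for some five-good dataset with at most $n$ observations.*

1. *Every formulation with gap $1$ and size $2^{o(n)}$ has $\Omega(n)$ integer variables.*
2. *Every relaxation with gap at most $n^{1/12-\varepsilon}$ has size at least $2^{n^\varepsilon}$.*

The proof of Theorem 2 has four steps. Section 3.1 encodes monotone tilings with five goods. Section 3.2 constructs tests that look independent on small sets but cannot be passed in large numbers. Section 3.3 shows that $2^{O(k)}$ values of the integer variables suffice up to a factor of two. Section 3.4 turns the tests into a bound on $\kappa$. We assemble these steps in Section 3.5.

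### 3.1. Monotone Tilings as Consumption Data

A *tile* is a tuple $(u,v,\alpha,\beta)\in[G]^2\times[L]^2$. It occupies the cell in row $u$ and column $v$, and it has row label $\alpha$ and column label $\beta$. A set of tiles is *monotone* if

- no two of its tiles occupy the same cell,
- within each row, $\alpha$ is nondecreasing in $v$, and
- within each column, $\beta$ is nondecreasing in $u$.

This is a version of grid tiling with inequalities (Marx and Sidiropoulos 2014) in which cells may stay empty and all pairs in a row or column are compared.

**Proposition 1.** *Each tile can be assigned an observation on five goods so that a set of tiles is rationalizable if and only if it is monotone. The prices and quantities are positive integers bounded by a fixed polynomial in $GL$.*

*Proof.* Put $H:=2G^2L$. For a tile $(u,v,\alpha,\beta)$, let $A:=G\alpha+v$ and $B:=G\beta+u$, and define
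$$\pi:=(2Huv-B,\ -v,\ Hu^2-A,\ -u),$$
$$y:=(u,\ Hu^2+A,\ v,\ 2Huv+B,\ Hu^2v+Av+Bu).$$
For tiles $i$ and $j$, write $\Delta u:=u_j-u_i$, and define $\Delta v,\Delta A,\Delta B$ likewise. Let
$$\Phi_{ij}:=H\,\Delta v\,(\Delta u)^2+\Delta v\,\Delta A+\Delta u\,\Delta B.\tag{2}$$
Expanding gives $\langle(\pi^i,1),y^j\rangle=\Phi_{ij}+Hu_i^2v_i-A_iv_i-B_iu_i$. Hence $\langle(\pi^i,1),y^j-y^i\rangle=\Phi_{ij}$.

Let $H':=1+\max_{i,j}\|\pi^j-\pi^i\|^2$, and set
$$p^i:=(\pi^i,1),\qquad q^i:=H'y^i+\bigl(2\pi^i,-\|\pi^i\|^2\bigr).$$
Then $a_{ij}=H'\Phi_{ij}-\|\pi^j-\pi^i\|^2$. The vector $\pi$ determines the tile, and $\Phi_{ij}$ is an integer. For distinct tiles, therefore, $a_{ij}>0$ if $\Phi_{ij}>0$, and $a_{ij}<0$ if $\Phi_{ij}\le0$.

To make the data positive, add a large integer $H''$ to the first four prices and replace each fifth quantity $q_5$ by $q_5-H''(q_1+\dots+q_4)$. Then translate all bundles by a common positive integer vector. Neither step changes any $a_{ij}$, and polynomially bounded shifts suffice.

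Suppose a set of tiles is not monotone. If two of its tiles share a cell, then $\Phi_{ij}=\Phi_{ji}=0$. If two lie in one row with $v_i<v_j$ and $\alpha_i>\alpha_j$, then $\Delta A<0$, so $\Phi_{ij}=\Phi_{ji}=\Delta v\,\Delta A<0$. Columns are handled in the same way. In each case $a_{ij}$ and $a_{ji}$ are negative, and GARP fails.

Conversely, take distinct tiles $i,j$ of a monotone set with $v_j\ge v_i$. If $\Delta u=0$, then $\Delta v$ and $\Delta A$ are positive. If $\Delta v=0$, then $\Delta u\,\Delta B>0$. Otherwise, the first term of (2) is at least $H$, and each of the other two has absolute value less than $G^2L$. Thus $\Phi_{ij}>0$ in every case. Consequently, $a_{ij}\le0$ with $i\ne j$ forces $v_j<v_i$, and GARP holds. ∎

### 3.2. Locally Independent Tests

A *test system* has $\ell$ disjoint parts of $N$ vertices each and a label set $\Lambda$ of size $L\ge2$. It has $sN$ edges, where $s=2^t\ge2$. Each edge contains one vertex from each part, each vertex lies in $s$ edges, and parallel edges are allowed. An incident vertex–edge pair is a *slot*. Each edge $e$ carries a test $\psi_e:\Lambda^\ell\to\{\pm1\}^t$.

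A *labeling* $\sigma$ assigns a label to each vertex and produces the string $\psi(\sigma):=(\psi_e(\sigma|_e))_e$. The system is *$d$-independent* if, for uniform $\sigma$, any $d$ or fewer blocks of this string are independent and uniform.

The next lemma uses the familiar combination of codes and expansion from lower bounds for hierarchies (Tulsiani 2009, Bhaskara et al. 2012). Part (b) is needed only in Section 4.

**Lemma 1.** *For every $N\ge1$, there is a $d$-independent test system with $d=\frac N2(2^{\ell+5}s)^{-1/\theta}$ in each of the following cases:*

*(a) $\ell=2$, $s\ge2$ is a power of two, $L=s^2$, and $\theta=1/3$;*

*(b) $\theta$ is a positive integer, $\ell=(\theta+1)^2$, $L\ge\ell$ is a power of two, and $s=L^{\theta^2}$.*

*Proof.* Index the edges by $(\omega,i)\in\mathbb F_s\times[N]$. For each $\omega$ and each part, assign the $N$ edges $(\omega,\cdot)$ to the vertices of that part by an independent uniform bijection.

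Fix a set of $j\le d$ edges and reveal its $\ell j$ slots one at a time. Call a slot a *repeat* if its vertex has already appeared. Given the past, a repeat has probability at most $j/(N-j)\le2j/N$. The probability that some set of $j$ edges has at least $(1+\theta)j$ repeats is therefore at most
$$\Bigl(\frac{\mathrm e sN}{j}\Bigr)^j2^{\ell j}\Bigl(\frac{2j}N\Bigr)^{(1+\theta)j}
=\Bigl[2\mathrm e\,2^\ell s\Bigl(\frac{2j}N\Bigr)^\theta\Bigr]^j\le4^{-j}.$$
These bounds sum to less than one. We may thus fix the bijections so that every set $J$ of edges with $1\le|J|\le d$ has fewer than $(1+\theta)|J|$ repeats.

In case (a), let $\Lambda$ consist of the affine functions on $\mathbb F_s$. Identify $\mathbb F_s$ with $\{\pm1\}^t$ and put $\psi_{(\omega,i)}(f,f'):=f(\omega)+f'(\omega)$. A set $J$ as above touches more than $2|J|/3$ vertices, so some vertex lies in exactly one or two of its edges. These edges have distinct values of $\omega$. Given all other labels, their tests are independent and uniform, while the remaining tests in $J$ are fixed. Induction on $|J|$ proves independence.

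In case (b), let $\Lambda=\mathbb F_L$. Each test multiplies its vector of labels by a $\theta^2\times\ell$ Vandermonde matrix with distinct nodes, so any $\theta^2$ columns are linearly independent. Some edge of $J$ has at least $\theta^2$ vertices that lie in no other edge of $J$. Otherwise at least $(2\theta+2)|J|$ slots would lie at shared vertices, and at least half of these would be repeats. Given the labels outside those $\theta^2$ vertices, the test of that edge is uniform and the other tests in $J$ are fixed. Induction again applies. ∎

A monotone tiling may change labels along a row, so we must also control labelings that are only piecewise constant. A *local labeling* $\lambda$ assigns a label to each slot, and hence a tuple $\lambda_e\in\Lambda^\ell$ to each edge. Once the slots are ordered, $\lambda$ is a word over $\Lambda$. Its *runs* are its maximal constant segments.

**Lemma 2.** *For every test system and every order of its slots, there is a sign string $b^0$ with the following property. Let $b=b^0\psi(\tau)$ be the coordinatewise product, for any labeling $\tau$. If $\nu\ge\ell N$ is an integer and $\lambda$ has at most $\nu$ runs, then*
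$$\bigl|\{e\mid\psi_e(\lambda_e)=b_e\}\bigr|\le5\nu\log(sL).$$

*Proof.* We may assume $\nu\le\ell sN$, since otherwise the bound exceeds the number of edges. At most $(\mathrm e\ell sN/\nu)^\nu L^\nu\le(\mathrm e sL)^\nu$ words have at most $\nu$ runs, and there are $L^{\ell N}\le L^\nu$ labelings $\tau$. This gives at most $(sL)^{3\nu}$ pairs $(\lambda,\tau)$.

Choose $b^0$ uniformly. For a fixed pair, the number $X$ of matching edges is binomial with parameters $sN$ and $1/s$. Hence $\mathbb E\,2^X\le\mathrm e^N\le(sL)^\nu$, and Markov's inequality gives $\Pr[X>5\nu\log(sL)]\le(sL)^{-4\nu}$. The total failure probability is at most $\sum_{\nu\ge1}(sL)^{-\nu}<1$. ∎

### 3.3. From Integer Variables to Few Slices

Cevallos et al. (2018) use the flatness theorem to approximate a mixed-integer set by $k^{O(k)}$ slices. To avoid a logarithmic loss, we instead use the regions of Macbeath (1952) and the theorem of Doignon (1973). The latter states that if finitely many convex sets in $\mathbb R^k$ have no common point in a given translate of a lattice, then some $2^k$ or fewer of them have none. Its role here resembles its role for integer centerpoints (Basu and Oertel 2017).

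**Lemma 3.** *For every compact convex set $K\subseteq\mathbb R^k$, there is a set $W\subseteq\mathbb Z^k$ with $|W|\le2\cdot24^k$ such that every $z\in K\cap\mathbb Z^k$ has some $w\in W$ with $2w-z\in K$.*

*Proof.* The case $k=0$ is trivial. Let $k\ge1$, and assume first that all integer points of $K$ are interior.

For $v\in K$, let $M(v):=(K-v)\cap(v-K)$ and $\mu(v):=\operatorname{vol}M(v)$. By the Brunn–Minkowski inequality, $\mu^{1/k}$ is concave on $K$. Each interior point $v$ therefore lies on the boundary of a closed halfspace $\mathcal H(v)$ such that $\mu\le\mu(v)$ on the cap $C(v):=K\cap\mathcal H(v)$. Write $C=C(v)$. Parametrizing pairs of points of $C$ by their midpoint gives
$$(\operatorname{vol}C)^2=2^k\int_C\operatorname{vol}\bigl(C\cap(2y-C)\bigr)\,dy\le2^k\mu(v)\operatorname{vol}C.$$
Thus $\operatorname{vol}C\le2^k\mu(v)$.

Call $Z\subseteq C(v)$ *separated* if no difference of two distinct members lies in $M(v)$. The set $M^+:=(v+M(v))\cap\mathcal H(v)$ lies in $C(v)$ and has volume $\mu(v)/2>0$. For separated $Z$, the sets $\frac23z+\frac13M^+$ with $z\in Z$ lie in $C(v)$. They are disjoint, since an intersection would give $2(z-z')\in M(v)-M(v)=2M(v)$. Comparing volumes yields $|Z|\le2\cdot6^k$.

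Fix a coset $\Gamma$ of $2\mathbb Z^k$ in $\mathbb Z^k$ that meets $K$. The convex sets $K\setminus\mathcal H(v)$, for $v\in K\cap\Gamma$, have no common point in $\Gamma$. By Doignon's theorem, at most $2^k$ caps $C(v)$ with $v\in K\cap\Gamma$ cover $K\cap\Gamma$. For each of them, choose a maximal separated set $Z\subseteq C(v)\cap\Gamma$, and put the integer points $(v+z_0)/2$, $z_0\in Z$, into $W$. Over all cosets, $|W|\le2^k\cdot2^k\cdot2\cdot6^k$.

If $z\in C(v)\cap\Gamma$ for a chosen cap, maximality gives $z_0\in Z$ with $z_0-z\in M(v)$. Then $w=(v+z_0)/2$ satisfies $2w-z=v+(z_0-z)\in K$.

For general $K$, apply this argument to closed neighborhoods of $K$ that are small enough to contain no new integer points. Only finitely many sets $W$ can arise, so one of them works for arbitrarily small neighborhoods. Since $K$ is closed, it also works for $K$. ∎

### 3.4. From Tests to Formulation Bounds

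Suppose each observation $i$ of a dataset is tagged with an edge $e(i)$ of a test system and a tuple $\lambda(i)\in\Lambda^\ell$. For a labeling $\sigma$ and a sign string $b$, define
$$R_\sigma:=\{i\mid\lambda(i)=\sigma|_{e(i)}\},\qquad U_b:=\{i\mid\psi_{e(i)}(\lambda(i))=b_{e(i)}\}.$$

**Proposition 2.** *Let the test system be $d$-independent. Suppose that every $R_\sigma$ is rationalizable and has exactly $S\ge1$ elements. Suppose also that, for some $b^0$, we have $h(U_b)\le S/(8g)$ whenever $b=b^0\psi(\tau)$ for a labeling $\tau$. Then $\kappa(D,g)\ge c_3\,d/t^{3/2}$, where $c_3>0$ is an absolute constant.*

*Proof.* Since $\kappa\ge1$, we may assume $d\ge2t$. Take any formulation with gap at most $g$. For each $\sigma$, choose $\xi_\sigma\in Q_I$ such that $x(\xi_\sigma)$ is the indicator vector of $R_\sigma$.

Apply Lemma 3 to the convex hull of the points $z(\xi_\sigma)$. For each $\sigma$, it gives a convex combination $\xi'_\sigma$ of the points $\xi_\tau$ such that $\eta_\sigma:=(\xi_\sigma+\xi'_\sigma)/2$ has $z(\eta_\sigma)\in W$. Thus $\eta_\sigma\in Q_I$. Moreover, $x(\eta_\sigma)\ge0$, and $x_i(\eta_\sigma)\ge1/2$ for $i\in R_\sigma$. Define
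$$f_b(\xi):=\frac18-\frac1S\sum_{i\in U_b}x_i(\xi),\qquad F_\sigma(b):=f_b(\eta_\sigma),\qquad M_{\tau\sigma}:=F_\sigma\bigl(b^0\psi(\tau)\bigr).$$

For $b=b^0\psi(\tau)$, the affine function $f_b$ is nonnegative on $Q_I$, so $M_{\tau\sigma}\in[0,1]$. Each slice $\{\xi\in Q\mid z(\xi)=w\}$ with $w\in W$ lies in $Q_I$ and has size at most $r$. Grouping the columns of $M$ by $z(\eta_\sigma)$ and applying the factorization theorem gives
$$\operatorname{rank}_{\rm psd}M\le2\cdot24^k(r+1).$$

We now apply Theorem 1 with degree parameter $\lfloor d/2\rfloor\ge t$. Both $\psi(\sigma)$ and $b^0\psi(\tau)$ are $2\lfloor d/2\rfloor$-wise uniform. Each $F_\sigma$ has degree at most $t$, because membership of $i$ in $U_b$ depends on only $t$ coordinates of $b$.

Take $\rho:=1-1/(2t)$. A block survives the noise unchanged with probability $((1+\rho^2)/2)^t\ge\rho^t\ge1/2$. Hence each $i\in R_\sigma$ belongs to $U_{\tilde\psi(\sigma)}$ with probability at least $1/2$, and $\mathbb E\,F_\sigma(\tilde\psi(\sigma))\le1/8-1/4=-1/8$. Theorem 1 yields
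$$\tfrac18\exp\bigl(c_1\lfloor d/2\rfloor(2t)^{-3/2}\bigr)\le c_2\bigl(2\cdot24^k(r+1)\bigr)^2.$$
Taking logarithms gives $d/t^{3/2}=O(1+k+\log(r+1))$. Since $k+\log(r+1)\ge1$, the claim follows. ∎

### 3.5. Proof of the Five-Good Bound

We repeat the test system in an $L\times L$ array of blocks. A monotone row changes its label fewer than $L$ times, so on average it changes less than once per block.

*Proof of Theorem 2.* Let $t$ be the least positive integer with $s:=2^t\ge480gt$. Then $s=O(g\log2g)$ and $t=O(\log2g)$. Put $N:=\lfloor n/s^9\rfloor$. If $N=0$, the claimed bound is at most $1$ for small $c$, and a single observation suffices.

Otherwise, take the system of Lemma 1(a), which has $L=s^2$ and $d=2^{-22}N/s^3$. Identify each part with $[N]$ and $\Lambda$ with $[L]$. Order the slots vertex by vertex, and at each vertex by the index of the other endpoint. Let $b^0$ be given by Lemma 2.

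Let $G:=LN$. For each block $(I,J)\in[L]^2$, each edge $e$ with endpoints $(u,v)$, and each $(\alpha,\beta)\in[L]^2$, include the observation that Proposition 1 assigns to the tile
$$\bigl((I-1)N+u,\ (J-1)N+v,\ \alpha,\ \beta\bigr).$$
Tag it with $e$ and $(\alpha,\beta)$. Parallel edges produce repeated observations, which do not affect rationalizability. The dataset has $L^4sN=s^9N\le n$ observations. Its entries are polynomially bounded because $GL\le n$.

Each $R_\sigma$ has $S:=L^2sN$ elements. Its labels are constant along every row and column, so its tiles form a monotone set and it is rationalizable.

Now let $b=b^0\psi(\tau)$, and let $R\subseteq U_b$ be rationalizable. Its tiles form a monotone set. Within a block, $R$ thus contains at most one observation per edge. These observations label some of the slots, and the labels at each vertex are nondecreasing. Extend them to a local labeling without creating new runs at any vertex, using a single run at a vertex with no labeled slot. Let $\nu_{IJ}\ge2N$ be the sum over vertices of their numbers of runs. By Lemma 2, $R$ has at most $5\nu_{IJ}\log(s^3)=15t\,\nu_{IJ}$ observations in block $(I,J)$.

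Each of the $2LN$ rows and columns passes through $L$ blocks and changes label at most $L-1$ times. It therefore contributes fewer than $2L$ runs in total. Hence $\sum_{I,J}\nu_{IJ}\le4L^2N$, and
$$|R|\le60tL^2N=\frac{60t}{s}\,S\le\frac{S}{8g}.$$
Since $N\ge n/(2s^9)$, Proposition 2 gives
$$\kappa(D,g)=\Omega\Bigl(\frac{n}{s^{12}t^{3/2}}\Bigr)=\Omega\Bigl(\frac{n}{g^{12}\log^{14}(2g)}\Bigr).\qquad∎$$

## 4. A Square-Root Law

With more goods, still independent of $n$ and $g$, the exponent $12$ can be brought arbitrarily close to $2$. No number of goods brings it below $2$.

**Theorem 3.**

1. *For every $0<\varepsilon\le1$, there are $m=2^{O(1/\varepsilon^2)}$ and $c_\varepsilon>0$ such that, for all $n\ge2$ and $g\ge1$, some dataset $D$ with at most $n$ observations on $m$ goods satisfies*
$$\kappa(D,g)\ge c_\varepsilon\,\frac{n}{g^{2+\varepsilon}}.$$
2. *Let $D$ have $n$ observations on any number of goods, and let $2\le g\le2\sqrt n$. Then $D$ has a linear relaxation with gap at most $g$ and size at most $2n+g^{2\lceil4n/g^2\rceil}$. In particular,*
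$$\kappa(D,g)=O\Bigl(\frac{n\log g}{g^2}+\log n\Bigr).$$

Taking $g=n^{1/2-\varepsilon}$ in Part 1 and $g=2\sqrt n$ in Part 2 gives the following consequence.

**Corollary 2.** *Fix $0<\varepsilon<1/2$. There is a number of goods for which, for all large $n$, some dataset with at most $n$ observations requires size at least $2^{n^\varepsilon}$ in every relaxation with gap at most $n^{1/2-\varepsilon}$. Every dataset with $n$ observations has a linear relaxation with gap at most $2\sqrt n$ and at most $6n$ inequalities.*

### 4.1. The Lower Bound

We realize the conflict graph of Feige et al. (1996) with a bounded number of goods. The construction follows the known principle that a bounded number of equality tests has bounded sign rank (Hatami et al. 2022).

*Proof of Theorem 3, Part 1.* Put $\theta:=\lceil5/\varepsilon\rceil$ and $\ell:=(\theta+1)^2$. Let $L\ge\ell$ be the least power of two for which $s=2^t:=L^{\theta^2}$ satisfies $s\ge80\ell gt$. Then $s=O_\varepsilon(g\log2g)$. Put $N:=\lfloor n/(sL^\ell)\rfloor$. Since $sL^\ell\le s^{2+3/\theta}=O_\varepsilon(g^{2+\varepsilon})$, the case $N=0$ is again trivial.

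Otherwise, take the system of Lemma 1(b), order its slots vertex by vertex, and take $b^0$ from Lemma 2. Create one observation for each pair of an edge and a tuple in $\Lambda^\ell$. Number these $sNL^\ell\le n$ observations consecutively. Let $u_{il}\in[N]$ and $\alpha_{il}\in[L]$ be the vertex and label of observation $i$ in part $l$. Two observations *clash* if they give different labels to a common vertex.

For a pair $i,j$, put $X_l:=1+2\ell L^2(u_{il}-u_{jl})^2$ and $Y_l:=(\alpha_{il}-\alpha_{jl})^2$, and define
$$a_{ij}:=(i-j)^2\Bigl(\prod_{l=1}^\ell X_l\Bigr)\Bigl(1-\sum_{l=1}^\ell\frac{2Y_l}{X_l}\Bigr).\tag{3}$$
If $i$ and $j$ clash, some summand is at least $2$. Otherwise, every summand is less than $1/\ell$. Thus (3) is symmetric, vanishes on the diagonal, is negative on clashing pairs, and is positive elsewhere.

After the last factor is multiplied out, (3) is a sum of $\ell+1$ terms. Each is an entrywise product of $\ell+1$ matrices of rank at most $3$. Hence $a_{ij}=\langle\pi^i,y^j\rangle$ for vectors in $\mathbb R^{m-1}$, where $m:=(\ell+1)3^{\ell+1}+1$. For large $H$, set
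$$p^i:=(\pi^i,0)+H\mathbf 1,\qquad q^i:=\bigl(y^i,-\langle\mathbf 1,y^i\rangle\bigr)+H\mathbf 1.$$
These vectors are positive, and all bundles have the same coordinate sum. Therefore $\langle p^i,q^j-q^i\rangle=a_{ij}-a_{ii}=a_{ij}$. A set of observations is thus rationalizable exactly when it contains no clash.

Each $R_\sigma$ is rationalizable and has $S:=sN$ elements. Conversely, every rationalizable set lies in some $R_\sigma$. A labeling $\sigma$ has at most $\ell N$ runs, so for $b=b^0\psi(\tau)$, Lemma 2 gives
$$h(U_b)\le5\ell N\log(sL)\le10\ell Nt\le\frac S{8g}.$$
Proposition 2 now yields
$$\kappa(D,g)=\Omega_\varepsilon\Bigl(\frac{N}{s^{1/\theta}t^{3/2}}\Bigr)=\Omega_\varepsilon\Bigl(\frac{n}{s^{2+4/\theta}t^{3/2}}\Bigr)=\Omega_\varepsilon\Bigl(\frac n{g^{2+\varepsilon}}\Bigr),$$
because $4/\theta<\varepsilon$. ∎

### 4.2. A Nearly Matching Relaxation

For stable sets, a linear-size relaxation with gap $O(\sqrt n)$ follows from Feige and Jozeph (2014), as observed by Bazzi et al. (2019). We extend their greedy idea to smaller gaps.

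*Proof of Theorem 3, Part 2.* Repeatedly remove a rationalizable set with more than $2n/g$ elements until none remains. Let $A$ be the union of the removed sets, and let $B:=[n]\setminus A$. Fewer than $g/2$ sets were removed, so $|U\cap A|\le(g/2)h(U)$ for every $U$.

Put $j:=\lceil4n/g^2\rceil\le n$. Let $P$ be the convex hull of the indicator vectors of rationalizable subsets of $B$ with at most $j$ elements, including the empty set. Consider the relaxation
$$x\in[0,1]^n,\qquad x_B\in\tfrac g2P.$$
Let $R\subseteq B$ be rationalizable. If $|R|\le j$, then $\mathbf 1_R\in P\subseteq\frac g2P$. Otherwise, averaging over the $j$-element subsets of $R$ gives $(j/|R|)\mathbf 1_R\in P$, and $j/|R|\ge2/g$. In both cases $\mathbf 1_R\in\frac g2P$, so every rationalizable subset of $[n]$ is feasible.

For any feasible $x$, each of $U\cap A$ and $U\cap B$ contributes at most $(g/2)h(U)$ to $\sum_{i\in U}x_i$. Hence the gap is at most $g$. Finally, describing $P$ by convex multipliers takes at most $\sum_{i\le j}\binom ni\le(\mathrm en/j)^j\le g^{2j}$ inequalities. ∎

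This proves existence only, since we give no efficient way to find the removed sets.

## 5. Conclusion

Among exact formulations of subexponential size in the sense of Definition 1, the $n$ binary variables of He and Hu are optimal up to a constant factor, already with five goods. No polynomial-size linear or semidefinite strengthening of their relaxation brings the worst-case gap over subsamples below $n^{1/12-o(1)}$ on five-good data. As the fixed number of goods grows, the best achievable exponent tends to $1/2$. These are asymptotic worst-case statements and are compatible with tight relaxations on typical data. We do not claim that the exponent $1/12$ is optimal, and our construction does not cover three or four goods.

## References

Afriat SN (1967) The construction of utility functions from expenditure data. *Internat. Econom. Rev.* 8:67–77.

Basu A, Oertel T (2017) Centerpoints: A link between optimization and convex geometry. *SIAM J. Optim.* 27.

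Bazzi A, Fiorini S, Pokutta S, Svensson O (2019) No small linear program approximates vertex cover within a factor $2-\varepsilon$. *Math. Oper. Res.* 44.

Bhaskara A, Charikar M, Guruswami V, Vijayaraghavan A, Zhou Y (2012) Polynomial integrality gaps for strong SDP relaxations of densest $k$-subgraph. *Proc. SODA*.

Boodaghians S, Vetta A (2015) Testing consumer rationality using perfect graphs and oriented discs. arXiv:1507.07581.

Braverman M, Moitra A (2013) An information complexity approach to extended formulations. *Proc. STOC*.

Cevallos A, Weltge S, Zenklusen R (2018) Lifting linear extension complexity bounds to the mixed-integer setting. *Proc. SODA*.

Deb R, Pai M (2014) The geometry of revealed preference. *J. Math. Econom.* 50:203–207.

Demuynck T, Rehbeck J (2023) Computing revealed preference goodness-of-fit measures with integer programming. *Econom. Theory* 76.

Doignon JP (1973) Convexity in cristallographical lattices. *J. Geom.* 3:71–85.

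Feige U, Goldwasser S, Lovász L, Safra S, Szegedy M (1996) Interactive proofs and the hardness of approximating cliques. *J. ACM* 43:268–292.

Feige U, Jozeph S (2014) Demand queries with preprocessing. *Proc. ICALP*.

Gouveia J, Parrilo PA, Thomas RR (2013) Lifts of convex sets and cone factorizations. *Math. Oper. Res.* 38:248–264.

Grötschel M, Lovász L, Schrijver A (1986) Relaxations of vertex packing. *J. Combin. Theory Ser. B* 40:330–343.

Hatami H, Hatami P, Pires W, Tao R, Zhao R (2022) Lower bound methods for sign-rank and their limitations. *Proc. APPROX/RANDOM*.

He T, Hu R (2026) Revisiting the Houtman-Maks index: Combinatorial Afriat inequalities and compact formulations. arXiv:2611.40754.

Houtman M, Maks J (1985) Determining all maximal data subsets consistent with revealed preference. *Kwantitatieve Methoden* 19:89–104.

Kothari PK, Lin AD (2026) Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300.

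Macbeath AM (1952) A theorem on non-homogeneous lattices. *Ann. of Math.* 56:269–293.

Marx D, Sidiropoulos A (2014) The limited blessing of low dimensionality: When $1-1/d$ is the best possible exponent for $d$-dimensional geometric problems. *Proc. SoCG*.

Pelleriti N, Pokutta S (2026) Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. arXiv:2612.35578.

Schade J, Sinha M, Weltge S (2023) Lower bounds on the complexity of mixed-integer programs for stable set and knapsack. arXiv:2308.16711.

Smeulders B, Spieksma FCR, Cherchye L, De Rock B (2014) Goodness-of-fit measures for revealed preference tests: Complexity results and algorithms. *ACM Trans. Econom. Comput.* 2(1).

Tulsiani M (2009) CSP gaps and reductions in the Lasserre hierarchy. *Proc. STOC*.

Varian HR (1982) The nonparametric approach to demand analysis. *Econometrica* 50:945–973.

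Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. *J. Comput. System Sci.* 43:441–466.
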